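# On the spectral bias of linear networks at any depth and initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fully connected linear networks trained by gradient flow on the square loss. For two layers, with an orthogonal first layer and a zero second layer at initialization, Varre, Vladarean, Pillaud-Vivien and Flammarion showed that the limiting weights minimize a log-determinant potential. We extend this characterization to every depth and every initialization. At all times, each layer lies within $O(\sqrt\varepsilon)$ of a minimizer of the potential among the networks with the same training predictions. Here $\varepsilon$ measures the departure from the orthogonal shape at initialization. The constants do not depend on the data, the dimensions, the width or the scale, and no other potential improves the order $\sqrt\varepsilon$ in general. For two layers, we also give a potential that the flow minimizes up to $O(1/\text{width})$ when both layers start as Gaussian matrices. Finally, we treat stochastic gradient descent with finite steps.

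## 1 Introduction

An overparametrized neural network can fit its training set in many ways, and the training algorithm decides which one is returned. Knowing the resulting function describes only part of this choice. Networks that compute the same function can hold very different features, so an account of feature learning has to describe the weights.

Linear networks are the simplest models in which this question arises. Varre et al. [2023, Theorem 3.1] answered it for two layers initialized with $W_1W_1^\top=2\gamma I$ and $W_2=0$. Gradient flow then reaches zero loss, its predictor has minimum norm, and its weights minimize
$$\tfrac12\|W_1\|_F^2+\tfrac12\|W_2\|_F^2-\gamma\log\det(W_1W_1^\top)$$
among interpolators. Their proof needs an exactly isotropic imbalance between the layers, and they leave the relaxation of orthogonality to future work. Comparing nearby trajectories does not resolve this well. Small initializations lie near a saddle point, where errors grow at a rate set by the data. Moreover, a square Gaussian layer is not close to orthogonal at any width.

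We prove the following for vector regression with arbitrary data.

(i) Theorem 3.1 gives a variational characterization of all the weights, at any depth and from any initialization, with an explicit error that is known before training. The theorem of Varre et al. is the case of two layers and zero error.

(ii) Theorem 3.2 gives a potential for two-layer networks in which both layers start at a nonzero scale. The optimality gap is of second order in the anisotropy of the initialization.

(iii) Proposition 4.1 carries the first characterization over to finite steps and noisy gradients. Proposition 4.2 shows that the error term cannot be removed by changing the potential.

Section 1.1 reviews earlier work, Section 2 fixes the setting, Section 3 contains the main results, and Section 4 discusses noise and optimality. Complete proofs are in the appendix.

### 1.1 Related Work

A first line of work concerns implicit bias. Azulay et al. [2021] and Yun et al. [2021] characterize the limiting predictor for structured or vanishing initializations. Min et al. [2021] bound its distance to the minimum-norm solution in wide two-layer networks. Kunin et al. [2024] also treat deep scalar-output networks with orthogonal hidden layers and a zero last layer. Concerning the weights, Ji and Telgarsky [2019] and Marion and Chizat [2024] prove alignment and approximate rank one for scalar outputs. Razin and Cohen [2020] show that a nearly balanced network is close to a balanced one. Their construction changes the predictor, so it does not produce a nearby minimizer among interpolators.

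A second line concerns the dynamics, and starts from the conservation of layer imbalances [Arora et al., 2018, Du et al., 2018]. Min et al. [2023] and Al Mamun et al. [2026] turn imbalances into convergence rates, and Zhang and Peyré [2026] give rates for general two-layer initializations. Isotropic imbalances lead to closed equations for the predictor [Dominé et al., 2025, Marcotte et al., 2026]. Tao [2026] classifies the wide two-layer initializations with this property, and Tu et al. [2024] obtain it approximately for Gaussian weights. Tansley et al. [2025] relate the first Gram matrix of a deep network to its predictor, under balancedness or asymptotically under weight decay.

We know of no earlier result that places the weights of a deep multi-output network near a minimizer of a potential, for every initialization and with an error independent of the data.

## 2 Preliminaries and problem setup

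**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $A^+$ for the pseudoinverse. A scalar added to a square matrix stands for that multiple of the identity. Functions of symmetric matrices are defined spectrally. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed in decreasing order, with $\sigma_j=0$ beyond the rank.

**Vector Regression.** The inputs form a nonzero matrix $X\in\mathbb R^{n\times d}$ and the labels form $Y\in\mathbb R^{n\times k}$. We assume that $X\beta=Y$ has a solution. The smallest nonzero eigenvalue of $X^\top X$ is $\lambda_X$.

**Parameterization with a Linear Network.** A network of depth $L\ge2$ and width $l\ge d$ is a tuple $\theta=(W_1,\dots,W_L)$. Here $W_1\in\mathbb R^{d\times l}$, $W_L\in\mathbb R^{l\times k}$, and the other layers are $l\times l$. Its predictor is $\beta=W_1\cdots W_L$ and its loss is $\mathcal L(\theta)=\frac12\|X\beta-Y\|_F^2$.

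**Interpolators.** For labels $Y'$, let $\mathcal I(Y')=\{\theta:X\beta=Y'\}$. The interpolating predictor of minimum Frobenius norm is $X^+Y'$. The set $\mathcal I(Y')$ is invariant under the *hidden rotations* $(W_i,W_{i+1})\mapsto(W_iO,O^\top W_{i+1})$, with $O$ orthogonal.

**Gradient Flow.** With $R=X^\top(Y-X\beta)$, the flow $\dot\theta=-\nabla\mathcal L(\theta)$ reads
$$\dot W_i=(W_1\cdots W_{i-1})^\top R\,(W_{i+1}\cdots W_L)^\top.\tag{2.1}$$

**Initialization.** The initialization is arbitrary. Choose any reference scales $\gamma_1,\dots,\gamma_{L-1}\ge0$ and put $\gamma_L=0$. Define the *defect* and the *potential* by
$$\varepsilon=\sum_{i=1}^L\big\|W_i(0)W_i(0)^\top-2\gamma_i\big\|,\qquad
\Phi_\gamma(\theta)=\frac12\sum_{i=1}^L\|W_i\|_F^2-\sum_{i<L}\gamma_i\log\det(W_iW_i^\top).$$
Terms with $\gamma_i=0$ are omitted, and $-\log0=+\infty$. Two cases are worth keeping in mind.

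(a) **Orthogonal layers.** Scaled orthogonal hidden layers and a zero last layer give $\varepsilon=0$.

(b) **Small random layers.** Let $k\le l$ and let all entries be independent $N(0,s^2/l)$. With $\gamma=0$, we have $\varepsilon\le9Ls^2$ with probability at least $1-2\exp(-l/2)$, by (F4) in the appendix.

## 3 Main result: implicit bias and dynamics description

### 3.1 Implicit bias on the parameters

An arbitrary initialization may be a saddle point. We therefore compare the network with those that make the same training predictions. When the flow reaches zero loss, the comparison at $t=\infty$ is with the interpolators of $Y$.

**Theorem 3.1.** *Let $\theta(t)$ follow (2.1) from any initialization, and let $\varepsilon$ be its defect for any scales $\gamma$. Put $Y_t=X\beta(t)$ and $\beta_*(t)=X^+Y_t$.*

*(i) The flow converges to a critical point $\theta(\infty)$. If $\varepsilon<\min_{i<L}\gamma_i$, then $Y_\infty=Y$ and*
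$$\mathcal L(\theta(t))\le\mathcal L(\theta(0))\exp\Big(-2\lambda_X\,t\prod_{i<L}(2\gamma_i-2\varepsilon)\Big).$$

*With no condition on $\varepsilon$, the following hold for every $t\in[0,\infty]$.*

*(ii) The predictor is close to the minimum-norm interpolator:*
$$\|\beta(t)-\beta_*(t)\|^2\le2\varepsilon\prod_{i<L}\big(\|\beta_*(t)\|^{2/L}+2\gamma_i+2\varepsilon\big).$$

*(iii) The potential $\Phi_\gamma$ has a minimizer on $\mathcal I(Y_t)$. It is unique up to hidden rotations, and its predictor is $\beta_*(t)$. One such minimizer $\theta^*$ satisfies*
$$\|W_i(t)-W_i^*\|\le5\sqrt\varepsilon\quad(i<L),\qquad\|W_L(t)-W_L^*\|\le18L\sqrt\varepsilon.\tag{3.1}$$

**Interpretation of the theorem.** When $\varepsilon=0$ and the scales are positive, the flow converges to an exact minimizer of $\Phi_\gamma$ on $\mathcal I(Y)$ at every depth. For $L=2$ this is Theorem 3.1 of Varre et al. [2023]. When $\varepsilon>0$, the error (3.1) involves neither the conditioning of $X$ nor the size of $Y$. It does not grow with time, dimension or width, and it does not deteriorate as $\gamma\to0$.

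For $\gamma=0$, the potential is half the squared norm of the parameters. Thus a network started from small random weights stays near the minimum-norm weights for its current predictions. The distance is of the order of the initial weights, however far the network travels.

**Comparison with earlier characterizations.** Part (i) follows a familiar argument [Min et al., 2023], and the main content is part (iii). Relations between Gram matrices determine each of the $L$ layers only up to an orthogonal factor. Just $L-1$ of these factors are hidden rotations, and the remaining one changes the predictions. The bound (3.1) controls this last factor too. It also removes the part of the predictor that the data do not see.

**Implicit bias of the singular values.** The spectra obey a bound that is linear in $\varepsilon$.

**Corollary 3.1.** *Let $\xi_j\ge0$ solve $\xi_j\prod_{i<L}(\xi_j+2\gamma_i)=\sigma_j(\beta_*(t))^2$. For all $t\in[0,\infty]$, all $i\le L$, and all $j$ up to the number of rows of $W_i$,*
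$$\big|\sigma_j(W_i(t))^2-2\gamma_i-\xi_j\big|\le6\varepsilon.$$

**Discussion.** At most $k$ of the $\xi_j$ are nonzero. Up to the error, every layer therefore carries the same $k$ spikes above its own floor $2\gamma_i$. For $L=2$ and $\varepsilon=0$, solving the quadratic gives Corollary 3.1 of Varre et al. For the Gaussian initialization (b), each $\sigma_j(W_i)^2$ is within $54Ls^2$ of $\sigma_j(\beta_*)^{2/L}$, whatever the width.

### 3.2 Description of the dynamics

Theorem 3.1 counts a nonzero last layer as part of the defect. For two layers, we can instead build its scale into the potential. Let $L=2$, take scalars $\gamma,\bar\gamma\ge0$ with $m=\gamma+\bar\gamma>0$, and set
$$G(\theta)=\begin{pmatrix}W_1W_1^\top&\beta\\ \beta^\top&W_2^\top W_2\end{pmatrix},\qquad
\Sigma(\theta)=G(\theta)+\operatorname{diag}(2\bar\gamma I_d,\,2\gamma I_k),$$
$$\Psi(\theta)=\tfrac12\|W_1\|_F^2+\tfrac12\|W_2\|_F^2-m\log\det\Sigma(\theta).$$
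The anisotropy of the initialization is
$$\Delta=\tfrac1m\big(G(\theta(0))-\operatorname{diag}(2\gamma I_d,\,2\bar\gamma I_k)\big).$$

**Theorem 3.2.** *Assume $l\ge d+k$ and $I+\Delta\succ0$.*

*(a) **Bounded gap.** The loss tends to zero exponentially. For every $t\in[0,\infty]$,*
$$\Psi(\theta(t))-\min_{\mathcal I(Y_t)}\Psi\le m\big(\operatorname{tr}\Delta-\log\det(I+\Delta)\big).\tag{3.2}$$
*Writing $\beta_*=\beta_*(t)$, the minimizers are exactly the networks with $\beta=\beta_*$ and*
$$W_1W_1^\top=\sqrt{m^2+\beta_*\beta_*^\top}+\gamma-\bar\gamma,\qquad W_2^\top W_2=\sqrt{m^2+\beta_*^\top\beta_*}+\bar\gamma-\gamma.$$

*(b) **Gaussian layers.** Let the entries of $W_1(0)$ and $W_2(0)$ be independent centered Gaussians with variances $2\gamma/l$ and $2\bar\gamma/l$ respectively. Let $\tau>0$ and $l\ge100(\sqrt{d+k}+\tau)^2$. With probability at least $1-2\exp(-\tau^2/2)$, part (a) applies to all data sets at once, and the gap is at most*
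$$18\,m\,(d+k)\,(\sqrt{d+k}+\tau)^2/l.$$

**A certificate carried by the flow.** The right side of (3.2) is quadratic in $\Delta$ near zero. The proof constructs a Lagrange multiplier along the trajectory, generalizing the variable $\alpha$ of Varre et al. [2023], and bounds its duality gap. The convergence claim is contained in Zhang and Peyré [2026]. Square-root formulas for the Gram matrices appear in Tu et al. [2024] and Tao [2026]. Our contribution here is the potential $\Psi$ and the bound (3.2).

### 3.3 Sketch of the proofs

We reduce Theorem 3.1 to a statement about matrices. Put $c_i=2\gamma_i$ and $r(x)=\prod_{i<L}(x+c_i)$. Let $u$ be the inverse of $x\mapsto xr(x)$ on $[0,\infty)$. For a matrix $B$, let $F(B)$ be obtained by replacing each singular value $\sigma$ with $\sqrt{u(\sigma^2)}$. Then
$$M:=u(BB^\top)=F(B)F(B)^\top,\qquad N:=u(B^\top B)=F(B)^\top F(B),\qquad B=r(M)^{1/2}F(B).\tag{3.3}$$

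A *chain* is a tuple $V=(V_1,\dots,V_L)$ of matrices with $l$ rows, all square except possibly $V_L$. Its product is $B=V_1\cdots V_L$, and its imbalance is
$$e(V)=\sum_{i<L}e_i,\qquad e_i=\big\|(V_i^\top V_i-c_i)-(V_{i+1}V_{i+1}^\top-c_{i+1})\big\|.$$
A network becomes a chain when we append rows $U\in\mathbb R^{(l-d)\times l}$ to $W_1$. We call $U$ *adapted* to $W_1$ if $UU^\top=c_1I$ and $W_1U^\top=0$. Such rows always exist. Let $P$ be the orthogonal projector of $\mathbb R^l$ onto the row space of $(X\ \ 0)$, let $P_\perp=I-P$, and set
$$\delta(V)=e(V)+\|P_\perp(V_1V_1^\top-c_1)P_\perp\|.$$

**Lemma 3.1.** *If $U$ is fixed and adapted to $W_1(0)$, then $\delta(V(t))\le2\varepsilon$ along the flow.*

The next lemma is an operator inequality of the type studied by Furuta [1987]. The operator monotonicity behind it goes back to Ando [1988] and Uchiyama [2000]. We use it as a tool and do not count it among our contributions.

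**Lemma 3.2.** *Every chain satisfies $\|V_1V_1^\top-c_1-M\|\le e(V)$ and $\|V_L^\top V_L-N\|\le e(V)$.*

A product of positive matrices can contain a large rotation. The central step shows that a small imbalance prevents this, however widely the spectrum is spread.

**Lemma 3.3.** *If $V_1,\dots,V_{L-1}$ are symmetric positive semidefinite, then $\|V_L-F(B)\|\le6L\sqrt{e(V)}$.*

The last lemma passes from the predictor to the minimum-norm interpolator.

**Lemma 3.4.** *Suppose $\|P_\perp MP_\perp\|\le\delta$. Put $B_*=PB$ and $M_*=u(B_*B_*^\top)$. Then*

*(a) $\|PMP-M_*\|\le\delta$, and $|\lambda_j(M)-\lambda_j(M_*)|\le\delta$ for all $j$;*

*(b) $\|(M+c)^{1/2}-(M_*+c)^{1/2}\|\le2\sqrt\delta$ for all $c\ge0$;*

*(c) $\|F(B)-F(B_*)\|\le(6L+1)\sqrt\delta$.*

**An outline of the proof of Theorem 3.1.** Hidden rotations make the first $L-1$ matrices of the chain positive semidefinite. Lemmas 3.2–3.4 then place the network near an explicit interpolator. Every minimizer of $\Phi_\gamma$ has $\delta=0$, so the same estimate identifies the minimizers with these explicit interpolators.

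## 4 Further thoughts and perspectives

### 4.1 The role of noise and step size

Consider iterates $\theta_{s+1}=\theta_s-\eta_s\nabla\mathcal L_s(\theta_s)$, where each $\mathcal L_s$ is a differentiable function of $X\beta$. This covers mini-batches, label noise and classification losses. Let $Q_t=\sum_{s<t}\|\theta_{s+1}-\theta_s\|_F^2$.

**Proposition 4.1.**

*(a) **Every run.** Theorem 3.1(ii)–(iii) and Corollary 3.1 hold for $\theta_t$, with $\varepsilon$ replaced by $\varepsilon+Q_t$. This includes $t=\infty$ if the iterates converge.*

*(b) **Gradient descent.** Let $\mathcal L_s=\mathcal L$, $\eta_s=\eta$ and $\|\theta_0\|_F\le\rho$. There is $\eta_0>0$, depending only on $\rho$, the data and the architecture, such that $Q_\infty\le2\eta\mathcal L(\theta_0)$ for $0<\eta\le\eta_0$. If also $\varepsilon+2\eta\mathcal L(\theta_0)<\min_{i<L}\gamma_i$, the iterates converge geometrically to a point of $\mathcal I(Y)$.*

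### 4.2 The error term is necessary

One might hope that a potential tailored to $\theta(0)$ would identify the limit exactly. The limit would then depend on the data only through the set of interpolators, up to hidden rotations. This is false in general.

**Proposition 4.2.** *Let $W_L(0)=0$ and $A=W_1(0)\cdots W_{L-1}(0)$. Suppose $AA^\top$ is invertible and is not a multiple of the identity. Then there are two data sets with the same interpolators on which the flow converges to interpolators with different values of $W_1W_1^\top$.*

Consider two layers with $W_2(0)=0$ and $W_1(0)$ of full rank. The orthogonality assumption of Varre et al. is then necessary for any data-independent potential to determine the limit up to hidden rotations. Marcotte et al. [2026] and Tao [2026] prove related obstructions to closed predictor dynamics.

The proposition also fixes the order of the error. Replacing $(\theta(0),Y,\gamma)$ by $(s\theta(0),s^LY,s^2\gamma)$ multiplies both limits by $s$ and the defect by $s^2$. Along this family, any prediction based on the initialization and the set of interpolators misses one of the two limits by a fixed multiple of $\sqrt\varepsilon$, even after hidden rotations.

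**Limitations and Future Work.** When $\varepsilon\ge\min_{i<L}\gamma_i$, Theorem 3.1 describes the limit but does not assert zero loss, which fails for instance at $\theta(0)=0$. We do not claim that the factor $L$ in (3.1) is optimal, or that $\sqrt\varepsilon$ is the true order for every initialization. Our second-order bound is limited to two layers. Proposition 4.1 bounds the effect of noise without describing its direction. Nonlinear activations remain outside the analysis.

## Organization

Appendix A proves Theorems 3.1 and 3.2 and Corollary 3.1. Appendix B proves Lemmas 3.1–3.4, and Appendix C proves the propositions of Section 4. Besides Weyl's inequality and Cauchy interlacing, we use five classical facts.

- **(F1)** If $A,A'\succeq0$, then $\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|$ [Bhatia, 1997, Theorem X.1.1].
- **(F2)** A continuous operator monotone function on $[0,\infty)$ has the form $f(0)+bx+\int\frac{x}{x+s}\,d\nu(s)$, with $b\ge0$ and $\nu$ a positive measure on $(0,\infty)$ [Bhatia, 1997, Section V.4].
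- **(F3)** If $A$ is symmetric and $K$ is invertible, then $\lambda_j(KAK^\top)=\vartheta_j\lambda_j(A)$ with $0<\vartheta_j\le\|K\|^2$ [Horn and Johnson, 2013, Theorem 4.5.9].
- **(F4)** For $q\le l$, all $q$ singular values of a $q\times l$ standard Gaussian matrix lie within $\sqrt q+\tau$ of $\sqrt l$, with probability at least $1-2\exp(-\tau^2/2)$ [Davidson and Szarek, 2001].
- **(F5)** A bounded gradient trajectory of a real-analytic function converges to a critical point [Łojasiewicz, 1984].

## A Main Proofs

### Proof of Theorem 3.1 and Corollary 3.1

**Step 1: a nearby explicit interpolator.** Let $\theta$ be any network that extends to a chain with $\delta(V)\le\delta:=2\varepsilon$. Put $\beta_*=X^+X\beta$. Then $B_*=PB$ is $\beta_*$ followed by zero rows, and $\lambda_j(M_*)=\xi_j$. By Lemma 3.2, $\|P_\perp MP_\perp\|\le\delta$, so Lemma 3.4 applies.

Set $O_0=I$. For $i<L$, take successive polar decompositions $O_{i-1}V_i=S_iO_i$, with $S_i\succeq0$ and $O_i$ orthogonal. Put $Z=O_{L-1}V_L$. The chain $(S_1,\dots,S_{L-1},Z)$ has the same product and the same $e_i$ as $V$. Lemma 3.2 and the triangle inequality give
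$$\|S_i^2-c_i-M\|\le2e(V),\qquad\|ZZ^\top-M\|\le2e(V).\tag{A.1}$$
Define a chain by
$$V_i^*=O_{i-1}^\top(M_*+c_i)^{1/2}O_i\quad(i<L),\qquad V_L^*=O_{L-1}^\top F(B_*).$$
Let $\theta^*(O)$ be the network obtained by keeping the first $d$ rows of $V_1^*$. By (3.3), its predictor is $\beta_*$. As the $O_i$ vary, these networks form one orbit of the hidden rotations, on which $\Phi_\gamma$ is finite and constant.

For $i<L$, (A.1), (F1) and Lemma 3.4(b) give
$$\|W_i-W_i^*\|\le\sqrt{2\delta}+2\sqrt\delta\le5\sqrt\varepsilon.$$
Lemmas 3.3 and 3.4(c) give
$$\|W_L-W_L^*\|=\|Z-F(B_*)\|\le(12L+1)\sqrt\delta\le18L\sqrt\varepsilon.$$

**Step 2: predictor and spectra.** The matrix $\beta-\beta_*$ consists of the first $d$ rows of $P_\perp B$. Hence
$$\|\beta-\beta_*\|^2\le\|P_\perp M\,r(M)P_\perp\|\le\delta\,r(\|M\|)\le\delta\,r(\xi_1+\delta).$$
Since $\xi_1\le\|\beta_*\|^{2/L}$, this is the bound in (ii).

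For $i\ge2$, (A.1), Weyl's inequality and Lemma 3.4(a) give $|\sigma_j(W_i)^2-c_i-\xi_j|\le3\delta=6\varepsilon$. For $i=1$, let $M'$ be the upper left $d\times d$ block of $M$. Then $\|W_1W_1^\top-c_1-M'\|\le\delta$. For $j\le d$, interlacing and Lemma 3.4(a) give
$$\xi_j-\delta\le\lambda_j(PMP)\le\lambda_j(M')\le\lambda_j(M)\le\xi_j+\delta.$$
So the same bound holds for $i=1$.

**Step 3: the minimizers.** The potential is a sum, over singular values $s$, of the functions $s^2/2-2\gamma_i\log s$. It is lower semicontinuous and coercive, so it has a minimizer on the closed set $\mathcal I(X\beta_*)$. The minimum is finite by Step 1.

In this step, let $(W_1,\dots,W_L)$ denote any minimizer. Extend it to a chain $V$ using rows adapted to $W_1$. If $c_i>0$, then $W_i$ has full row rank. In all cases $U^\top U=c_1(I-W_1^+W_1)$. The gradient of $\Phi_\gamma$ in $W_i$ is $\nabla_i=W_i-c_i(W_iW_i^\top)^{-1}W_i$, with the second term absent if $c_i=0$. Therefore
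$$W_i^\top\nabla_i=V_i^\top V_i-c_i\quad(i<L),\qquad\nabla_iW_i^\top=W_iW_i^\top-c_i\quad(i\le L).$$

For any matrix $\Xi$, the variation $(W_i\exp(s\Xi),\exp(-s\Xi)W_{i+1})$ preserves the constraint. Differentiating at $s=0$ gives $W_i^\top\nabla_i=\nabla_{i+1}W_{i+1}^\top$, that is, $e_i=0$. The variation $W_1+s(I-X^+X)\Xi W_1$ also preserves the constraint. It gives $(I-X^+X)(W_1W_1^\top-c_1)=0$.

Since $V_1V_1^\top-c_1=\operatorname{diag}(W_1W_1^\top-c_1,0)$, we obtain $\delta(V)=0$. Step 1 with $\delta=0$ shows that the minimizer equals some $\theta^*(O)$. The set of minimizers is therefore exactly the orbit of Step 1.

**Step 4: the flow.** By Lemma 3.1, Steps 1 and 2 apply as long as the flow exists. The loss decreases, so $\beta_*(t)$ is bounded, and Step 2 then bounds the weights. The flow is thus global, and it converges by (F5). The inequality $\delta(V)\le2\varepsilon$ passes to the limit. This proves (ii), (iii) and the corollary on $[0,\infty]$.

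For square $V_i$, the matrices $V_iV_i^\top$ and $V_i^\top V_i$ have the same spectrum. Downward induction from $V_LV_L^\top\succeq0$ gives $V_iV_i^\top\succeq c_i-\sum_{j\ge i}e_j$. Hence $W_iW_i^\top\succeq2\gamma_i-2\varepsilon$. The columns of $Y-X\beta$ lie in the range of $X$, so $\|R\|_F^2\ge2\lambda_X\mathcal L$. If $\varepsilon<\min_{i<L}\gamma_i$, it follows that
$$\|\nabla\mathcal L\|_F^2\ge\|(W_1\cdots W_{L-1})^\top R\|_F^2\ge2\lambda_X\mathcal L\prod_{i<L}(2\gamma_i-2\varepsilon).\tag{A.2}$$
Grönwall's inequality completes (i). ∎

### Proof of Theorem 3.2

Let $J=\operatorname{diag}(I_d,-I_k)$, so that $\Sigma=G+m-(\gamma-\bar\gamma)J$. Put $\varphi(x)=x-\log(1+x)$ and
$$D(\Sigma\,\|\,\Sigma')=\operatorname{tr}\varphi\big(\Sigma'^{-1/2}\Sigma\,\Sigma'^{-1/2}-I\big).$$
This divergence is nonnegative and vanishes only when $\Sigma=\Sigma'$. It is $+\infty$ when $\Sigma$ is singular.

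**Certificates.** Call $H\succ0$ *admissible* if $HJH=J$ and $H$ fixes $(v,0)$ for every $v\in\ker X$. For such $H$, put $C=I-2(I+H)^{-1}$. From $JHJ=H^{-1}$ we get $JCJ=-C$, so the diagonal blocks of $C$ vanish. Moreover, $C$ annihilates the vectors $(v,0)$ above. Its upper right block is therefore $X^\top\Lambda$ for some $\Lambda$. Expanding the divergence gives
$$m\,D\big(\Sigma(\theta)\,\|\,m(I+H)\big)=\Psi(\theta)-\langle\Lambda,X\beta\rangle+\text{const}.\tag{A.3}$$
On each set $\mathcal I(Y')$, the left side thus differs from $\Psi$ by a constant.

**The minimizers.** The singular value decomposition of $\beta_*$ shows that
$$H_*=\frac1m\begin{pmatrix}\sqrt{m^2+\beta_*\beta_*^\top}&\beta_*\\ \beta_*^\top&\sqrt{m^2+\beta_*^\top\beta_*}\end{pmatrix}$$
is admissible. In the same basis, $G_*=mH_*+(\gamma-\bar\gamma)J$ splits into nonnegative scalars and $2\times2$ blocks with positive trace and determinant $4\gamma\bar\gamma$. So $G_*\succeq0$. Since $l\ge d+k$, it equals $G(\theta)$ for some $\theta\in\mathcal I(Y_t)$. By (A.3) with $H=H_*$, the minimizers are exactly the networks with $G=G_*$.

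**The flow.** Let $g$ solve
$$\dot g=Ag,\qquad g(0)=I,\qquad A=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.$$
By (2.1), $G(t)=gG(0)g^\top$. Since $AJ+JA=0$, we have $g^\top Jg=gJg^\top=J$. Hence
$$G(t)=m\,g(I+\Delta)g^\top+(\gamma-\bar\gamma)J.\tag{A.4}$$

For convergence we argue as Zhang and Peyré [2026] do. Let $\kappa=\lambda_{\min}(I+\Delta)>0$. Since $I\succeq\pm J$, (A.4) gives $G(t)\succeq(\gamma-\bar\gamma\pm m\kappa)J$. The smallest eigenvalues of $W_1W_1^\top$ and $W_2^\top W_2$ therefore sum to at least $2m\kappa$. It follows that $\|\nabla\mathcal L\|_F^2\ge4m\kappa\lambda_X\mathcal L$, and the loss decays exponentially.

For the gap, note that $A$ annihilates $(v,0)$ when $v\in\ker X$. So $g$ and $g^\top$ fix these vectors, and $H=gg^\top$ is admissible. By (A.4), $\Sigma(\theta(t))=m(I+H+g\Delta g^\top)$. The matrix $K=(I+H)^{-1/2}g$ is invertible and satisfies $KK^\top\prec I$. By (A.3) and $D\ge0$,
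$$\Psi(\theta(t))-\min_{\mathcal I(Y_t)}\Psi\le m\,D\big(\Sigma(\theta(t))\,\|\,m(I+H)\big)=m\operatorname{tr}\varphi(K\Delta K^\top)\le m\operatorname{tr}\varphi(\Delta).$$
The last step uses (F3) and $\varphi(\vartheta x)\le\varphi(x)$ for $\vartheta\in[0,1]$ and $x>-1$. This is (3.2) for finite $t$. It passes to $t=\infty$ because the flow converges, $\Psi$ is lower semicontinuous, and the minimum is continuous in $\beta_*$.

**Gaussian layers.** Put $\omega=(\sqrt{d+k}+\tau)/\sqrt l\le1/10$. We have $m\Delta=\Gamma^{1/2}(ZZ^\top/l-I)\Gamma^{1/2}$, where $Z$ is a $(d+k)\times l$ standard Gaussian matrix and $\Gamma=\operatorname{diag}(2\gamma I_d,2\bar\gamma I_k)\preceq2m$. On the event of (F4), $\|\Delta\|\le2(2\omega+\omega^2)\le4.2\,\omega<1/2$. Since $\varphi(x)\le x^2$ for $|x|\le1/2$, we get $\operatorname{tr}\varphi(\Delta)\le18(d+k)\omega^2$. ∎

## B Supporting Lemmas

### Proof of Lemma 3.1

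Since $U$ is fixed, (2.1) gives $V_i^\top\dot V_i=\dot V_{i+1}V_{i+1}^\top$ and $P_\perp\dot V_1=0$. Thus $V_i^\top V_i-V_{i+1}V_{i+1}^\top$ and $P_\perp V_1$ are constant, and so is $\delta(V)$.

Let $a_i=\|W_i(0)W_i(0)^\top-c_i\|$. At time zero, $\|V_iV_i^\top-c_i\|=a_i$ for all $i$, because $U$ is adapted. For $i<L$ we also have $\|V_i^\top V_i-c_i\|=a_i$, because $V_i$ is square. Therefore $\delta(V)\le a_1+\sum_{i<L}(a_i+a_{i+1})\le2\varepsilon$. ∎

### Proof of Lemma 3.2

Let $\mathcal F$ be the class of continuous, unbounded, operator monotone functions $f:[0,\infty)\to\mathbb R$. By (F2), each $f\in\mathcal F$ is strictly increasing, and $q(x)=(f(x)-f(0))/x$ reverses the order of positive definite matrices.

Put $h_f(x)=xf(x)$. For $y>0$, let $\psi_f(y)>0$ be the unique solution of $h_f(x)=y$. Define
$$f^\sharp(y)=f(\psi_f(y))=y/\psi_f(y),$$
extended to $y=0$ by continuity.

**Step 1: comparison.** *If $A,A'\succ0$, $h_f(A)\preceq h_f(A')$ and $h_f(A')\succeq0$, then $A\preceq A'$.*

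Let $s$ be the least number with $A\preceq sA'$, and suppose $s>1$. There is $v\ne0$ with $Av=sA'v=:w$. Then
$$\begin{aligned}v^\top h_f(A)v&=w^\top q(A)w+f(0)v^\top w\ \ge\ w^\top q(sA')w+f(0)v^\top w\\&=v^\top h_f(sA')v\ >\ s\,v^\top h_f(A')v\ \ge\ v^\top h_f(A')v.\end{aligned}$$
This is a contradiction. The argument applies equally to complex Hermitian matrices. In particular, $\psi_f$ is operator monotone, and so $f^\sharp\in\mathcal F$.

**Step 2: one layer.** *For square $W$ and $A\succeq0$,*
$$\|WW^\top-f^\sharp(WAW^\top)\|\le\|W^\top W-f(A)\|.\tag{B.1}$$

By continuity, we may assume that $W$ and $A$ are invertible. Denote the right side by $a$. Put $f_\pm=f\pm a$, $Z=WA^{1/2}$ and $T=Z^\top Z\succ0$. Then $h_{f_-}(A)\preceq T\preceq h_{f_+}(A)$, and Step 1 gives
$$\psi_{f_+}(T)\preceq A\preceq\psi_{f_-}(T).$$
Invert these inequalities and multiply by $Z$ on the left and $Z^\top$ on the right. Since $Z\psi_{f_\pm}(Z^\top Z)^{-1}Z^\top=f_\pm^\sharp(ZZ^\top)$, we get
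$$f_-^\sharp(ZZ^\top)\preceq WW^\top\preceq f_+^\sharp(ZZ^\top).$$
Pointwise, $\psi_{f_+}\le\psi_f\le\psi_{f_-}$. Hence $f_+^\sharp\le f^\sharp+a$ and $f_-^\sharp\ge f^\sharp-a$, which proves (B.1).

**Step 3: induction.** Suppose first that $V_L$ is square, and allow $c_1,\dots,c_L$ to be arbitrary real numbers. Let $u_i$ be the inverse of $\prod_{j\ge i}(x+c_j)$ on $[-\min_{j\ge i}c_j,\infty)$. Then $u_L(y)=y-c_L$, and substitution gives $(u_{i+1}+c_i)^\sharp=u_i+c_i$. So every $u_i$ belongs to $\mathcal F$. With $B_i=V_i\cdots V_L$, (B.1) gives
$$\|V_iV_i^\top-c_i-u_i(B_iB_i^\top)\|\le e_i+\|V_{i+1}V_{i+1}^\top-c_{i+1}-u_{i+1}(B_{i+1}B_{i+1}^\top)\|.$$
The last term vanishes when $i+1=L$. Summing proves the first inequality of the lemma. Applying it to $(V_L^\top,\dots,V_1^\top)$, with the constants reversed, proves the second.

If $V_L$ is rectangular, write $V_L=\tilde VT$. Here $\tilde V=(V_LV_L^\top)^{1/2}$, and $T$ is a partial isometry with the same range as $\tilde V$. Replacing $V_L$ by $\tilde V$ changes neither $e(V)$ nor $M$. Let $\tilde N$ be the matrix $N$ of the new chain. Since $u(0)=0$, we have $V_L^\top V_L-N=T^\top(\tilde V^2-\tilde N)T$. Both inequalities follow. ∎

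### Proof of Lemma 3.3

Let $e>0$ be any upper bound on $e(V)$. Put $Z=V_L$, $D=F(B)-Z$ and $H_i=(M+c_i)^{1/2}$. Lemma 3.2 and the triangle inequality give
$$\|V_i^2-H_i^2\|\le2e\quad(i<L),\qquad\|ZZ^\top-M\|\le2e,\qquad\|Z^\top Z-N\|\le e.$$
We bound $D$ on spectral windows of $M$, using Sylvester equations in the manner of Davis and Kahan [1970]. Let $\mu=1+1/L$ and fix $\lambda\ge2Le$, so that $\mu^2\lambda+2e\le\mu^3\lambda$. Define the spectral projectors
$$E=\mathbf 1_{[\lambda,\mu\lambda)}(M),\qquad\Pi=\mathbf 1_{[0,\mu^2\lambda]}(N),\qquad\Pi'=I-\Pi.$$

**Step 1: growth along the chain.** We claim that, for $1\le i<L$,
$$\|V_{i+1}\cdots V_L\Pi\|\le\tfrac92\prod_{j=i+1}^L\sqrt{\lambda+c_j}.\tag{B.2}$$
Take a unit vector $x_L$ in the range of $\Pi$. For $j=L,L-1,\dots,1$, set
$$\zeta_j=\|V_jx_j\|^2-c_j,\qquad x_{j-1}=V_jx_j/\|V_jx_j\|,$$
stopping if $V_jx_j=0$. Cauchy–Schwarz gives $\|V_j^\top x_{j-1}\|\ge\|V_jx_j\|$. Hence $\zeta_j\le\zeta_{j-1}+e_{j-1}$ whenever both are defined.

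If the process stops, the last $\zeta_j$ is nonpositive. Otherwise $x_0$ is parallel to $Bx_L$, so it lies in the range of $\mathbf 1_{[0,\mu^2\lambda]}(M)$. Lemma 3.2 then gives $\zeta_1\le\|V_1^\top x_0\|^2-c_1\le\mu^2\lambda+e$.

In both cases, every $\zeta_j$ is at most $\mu^2\lambda+2e\le\mu^3\lambda$. Thus $\|V_jx_j\|^2\le\mu^3(\lambda+c_j)$. Multiplying these bounds and using $\mu^{3L/2}\le\exp(3/2)<9/2$ proves (B.2).

**Step 2: the block $ED\Pi$.** By (3.3) and telescoping,
$$H_1\cdots H_{L-1}D=B-H_1\cdots H_{L-1}Z=\sum_{i<L}H_1\cdots H_{i-1}(V_i-H_i)V_{i+1}\cdots V_L.\tag{B.3}$$
Each $H_j$ commutes with $E$ and is at least $\sqrt{\lambda+c_j}$ on its range. The matrix $T_i=E(V_i-H_i)$ solves $H_iT_i+T_iV_i=E(V_i^2-H_i^2)$. Since $V_i\succeq0$,
$$T_i=\int_0^\infty\exp(-sH_i)\,E(V_i^2-H_i^2)\exp(-sV_i)\,ds,\qquad\|T_i\|\le\frac{2e}{\sqrt{\lambda+c_i}}.$$
Multiply (B.3) by $E$ on the left and $\Pi$ on the right, and invert the $H_j$ on the range of $E$. With (B.2), this gives
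$$\|ED\Pi\|\le\sum_{i<L}\frac{9e\sqrt\lambda}{\lambda+c_i}\le\frac{9(L-1)e}{\sqrt\lambda}.$$

**Step 3: the block $ED\Pi'$.** The singular value decomposition of $B$ gives $EF(B)\Pi'=0$. So it suffices to bound $T=EZ\Pi'$. Put $K=N^+\Pi'$, for which $\|K\|\le1/(\mu^2\lambda)$. Multiply the identity
$$ZN-MZ=(ZZ^\top-M)Z-Z(Z^\top Z-N)$$
by $E$ on the left and $K$ on the right. We obtain
$$T-METK=E(ZZ^\top-M)ZK-EZ(Z^\top Z-N)K.$$
The factors satisfy
$$\|ME\|\|K\|\le\frac1\mu,\qquad\|ZK\|^2\le\|K\|+e\|K\|^2\le\frac1\lambda,\qquad\|EZ\|^2\|K\|^2\le\frac{\mu\lambda+2e}{\mu^4\lambda^2}\le\frac1\lambda.$$
Therefore $(1-1/\mu)\|T\|\le3e/\sqrt\lambda$, that is, $\|ED\Pi'\|\le3(L+1)e/\sqrt\lambda$.

**Step 4: summation.** Steps 2 and 3 give
$$\|ED\|^2\le\big(81(L-1)^2+9(L+1)^2\big)\frac{e^2}{\lambda}\le\frac{90L^2e^2}{\lambda}.$$
Apply this with $\lambda=4L^2e\,\mu^j$ for $j=0,1,\dots$. On the remaining window $E_-=\mathbf 1_{[0,4L^2e)}(M)$,
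$$\|E_-D\|^2\le2\|E_-F(B)\|^2+2\|E_-Z\|^2\le(16L^2+4)e.$$
The projectors sum to the identity, and $\sum_{j\ge0}\mu^{-j}=L+1$. For $L\ge2$, it follows that
$$\|D\|^2\le\big(16L^2+4+22.5(L+1)\big)e\le36L^2e.$$
Let $e$ decrease to $e(V)$. ∎

### Proof of Lemma 3.4

Consider the auxiliary chain
$$\big((M+c_1)^{1/2},\dots,(M+c_{L-1})^{1/2},\,M^{1/2}P\big).$$
Its imbalance is $\|M^{1/2}P_\perp M^{1/2}\|=\|P_\perp MP_\perp\|\le\delta$. Its product is the square matrix $B'=(BB^\top)^{1/2}P$, and $u(B'^\top B')=M_*$.

(a) Lemma 3.2 gives $\|PMP-M_*\|\le\delta$ and $\|M-u(B'B'^\top)\|\le\delta$. The matrix $u(B'B'^\top)$ has the same spectrum as $M_*$, so Weyl's inequality gives the eigenvalue bound.

(b) Put $H=(M+c)^{1/2}$ and $H_*=(M_*+c)^{1/2}$. We have $H_*P_\perp=\sqrt c\,P_\perp$ and $(H-\sqrt c)^2\preceq M$. Hence $\|(H-H_*)P_\perp\|^2\le\delta$. In particular, $P_\perp(H-H_*)P=P_\perp HP$ has squared norm at most $\delta$. Next,
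$$(PHP)^2-(PH_*P)^2=PMP-M_*-PHP_\perp HP$$
has norm at most $2\delta$. By (F1), $\|P(H-H_*)P\|^2\le2\delta$. Adding the three squared norms gives $\|H-H_*\|^2\le4\delta$.

(c) Write $B=(BB^\top)^{1/2}T$, where $T$ is a partial isometry with the same range as $B$. Then $F(B)=M^{1/2}T$ and $B_*=B'^\top T$. Since $TT^\top B'=B'$, we have $F(B_*)=F(B')^\top T$. Lemma 3.3, applied to the auxiliary chain, gives
$$\|F(B)-F(B_*)\|\le\|M^{1/2}P_\perp\|+\|M^{1/2}P-F(B')\|\le(6L+1)\sqrt\delta.\qquad∎$$

## C Discrete Dynamics and Necessity of the Error

### Proof of Proposition 4.1

(a) Fix $U$ adapted to the initial first layer, and let $A_i$ be the increment of $V_i$ in one step. The increments have the form (2.1), with $R=X^\top\Lambda$ for some $\Lambda$. So $P_\perp A_1=0$ and $V_i^\top A_i=A_{i+1}V_{i+1}^\top$.

As observed by Du et al. [2018], the first-order terms cancel. The matrix $V_i^\top V_i-V_{i+1}V_{i+1}^\top$ changes by exactly $A_i^\top A_i-A_{i+1}A_{i+1}^\top$. Hence $\delta(V)$ grows by at most $2\|\theta_{s+1}-\theta_s\|_F^2$ in one step, and it is at most $2(\varepsilon+Q_t)$ at time $t$. Steps 1–3 of the proof of Theorem 3.1 use nothing else.

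(b) Let $\bar{\mathcal L}$ be the maximum of $\mathcal L$ on the ball of radius $\rho$. Apply (a) with $\gamma=0$, for which the defect is at most $\rho^2$. Every iterate with $\mathcal L(\theta_t)\le\bar{\mathcal L}$ and $Q_t\le1$ then lies in a ball whose radius $\rho'$ depends only on $\rho$, the data and the architecture. Let $C\ge1$ bound the gradient and the Hessian of $\mathcal L$ on the ball of radius $\rho'+1$. Set $\eta_0=1/(C+2\bar{\mathcal L})$.

A step from such an iterate has length at most one. Taylor's formula therefore gives
$$\|\theta_{t+1}-\theta_t\|_F^2\le2\eta\big(\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\big).$$
By induction, the loss decreases and $Q_t\le2\eta\mathcal L(\theta_0)\le1$ for all $t$.

Under the additional condition, (A.2) holds with $\varepsilon+2\eta\mathcal L(\theta_0)$ in place of $\varepsilon$. The displayed inequality then shows that the loss and the step lengths decay geometrically. ∎

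### Proof of Proposition 4.2

Write $K=AA^\top=\sum_j\kappa_jv_jv_j^\top$, with orthonormal $v_j$ and $\kappa_1\ne\kappa_2$. For rates $\omega_j>0$ and a unit vector $w\in\mathbb R^k$, take
$$X=\sum_j\sqrt{\omega_j/\kappa_j}\;v_jv_j^\top,\qquad b=(v_1+v_2)w^\top,\qquad Y=\tau Xb.$$
The interpolators are the networks with $\beta=\tau b$, whatever the rates. We let $\tau\to0$. All error terms below are uniform in $t$.

Since $K\succ0$, the gradient in the last layer gives $\|\nabla\mathcal L\|_F^2\ge2\nu\mathcal L$ on a fixed ball around $\theta(0)$. We may take $0<\nu<\min_j\omega_j$, independently of $\tau$. While the flow stays in this ball, $R$ and $\dot\theta$ are $O(\tau\exp(-\nu t))$. For small $\tau$, the flow therefore remains within $O(\tau)$ of $\theta(0)$ and converges to an interpolator.

Because $W_L=O(\tau)$, (2.1) gives
$$\dot\beta=KX^\top X(\tau b-\beta)+O(\tau^2\exp(-\nu t)).$$
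By variation of constants,
$$\tau b-\beta(t)=\tau\sum_{j=1}^2\exp(-\omega_jt)\,v_jw^\top+O(\tau^2\exp(-\nu t)).$$
Insert this in the exact identity $\frac{d}{dt}W_1W_1^\top=R\beta^\top+\beta R^\top$ and integrate. The result is
$$v_1^\top\big(W_1(\infty)W_1(\infty)^\top-W_1(0)W_1(0)^\top\big)v_2=\tau^2\,\frac{\omega_2/\kappa_1+\omega_1/\kappa_2}{\omega_1+\omega_2}+O(\tau^3).$$
Since $\kappa_1\ne\kappa_2$, the choices $(\omega_1,\omega_2)=(1,2)$ and $(2,1)$ give different limits for small $\tau>0$. ∎
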